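# Fair Coexistence When Links Can Fail on Purpose: A Sabotage-Proof Probabilistic Multi-Armed Bandit Approach

Claude

*Autonomous unpublished manuscript*

***Abstract*—A max-min fair scheduler gives extra airtime to links that look weak. If it learns link quality from acknowledgments, a link may therefore profit from losing packets on purpose. We ask whether fair concurrent transmission can be learned without creating this incentive. Explore-then-commit and upper-confidence schedulers reward such sabotage with a gain linear in the horizon $T$. We propose Fair Probabilistic Audit-Then-Cap (FP-ATC), which uses no payments. With probability $1-\delta$, no pattern of deliberate losses gives any link even one extra packet, even if all links collude and foresee the channel. For $N$ links, $K=2^N-1$ transmission sets and $\delta\le 1/T$, its regret is $O(\sqrt{NKT\log T\log(K/\delta)})$. We prove that the dependence on each of $K$, $T$ and $\delta$ is optimal up to factors polylogarithmic in $K$ and $T$. In particular, $\delta=0$ forces linear regret already for three links.**

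***Index Terms*—Probabilistic multi-armed bandit, max-min fairness, incentive compatibility, regret lower bounds.**

## I. Introduction

LTE-LAA and WiFi links that share an unlicensed band can gain throughput by transmitting concurrently. Guo, Zhang, Li and Krunz [1] cast the choice of concurrent transmission sets as a probabilistic multi-armed bandit (MAB) with a max-min objective. Their FP-ETC algorithm tries each set $m$ times and then commits to the empirically fairest mixture. Its analysis treats every lost packet as an accident. Coexisting links, however, belong to competing operators, and a deliberately corrupted frame is hard to tell from a faded one.

### A. Motivation

In the toy example of [1], each link always succeeds alone. When both transmit, LAA succeeds with probability 0.33 and WiFi with probability 0.94. The fair mixture gives each link throughput 0.58.

Suppose LAA spoils all its packets during exploration except one solo packet. FP-ETC then assigns it a fraction $m/(m+1)$ of the remaining slots. LAA's throughput rises to almost 1, and WiFi's falls to almost 0.

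Can a scheduler learn at the optimal rate and leave nothing to gain from failing on purpose?

### B. Related Work and Challenges

For honest links, FP-OFU [2] and EFP-MAB [3] improve on the $\tilde O(T^{2/3})$ regret of [1]. The theory of bandits with concave rewards gives $\tilde O(\sqrt{KT})$ [4]. These guarantees do not address incentives. Kavitha et al. [5] study fair scheduling against false channel reports.

The closest work we know is by Kandasamy et al. [6], who learn users' demands for a single resource under max-min fairness. With stochastic parametric feedback, they obtain exact strategy-proofness with probability $1-\delta$ at loss $\tilde O(T^{2/3})$. At loss $\tilde O(\sqrt T)$, their guarantee allows a manipulator to gain $\tilde O(\sqrt T)$. We adopt their "zero gain with high probability" standard in our different model, and reach it at rate $\sqrt T$ against coalitions.

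Truthful bandit auctions need regret $T^{2/3}$ if deterministic [7] and achieve $\sqrt T$ if randomized [8]; see also [9]. They use payments, and the manipulation concerns bids. Work on arms that keep part of their reward [10]–[12] concerns a principal's revenue and does not seek fair shares.

With known success probabilities there is a simple remedy: cap every link at the max-min value, which destruction cannot raise. This is the monotonicity of Kalai's egalitarian solution [13]. The difficulty is to learn the cap. An estimate from fixed exploration is monotone in the data, but leads to $T^{2/3}$ regret. An estimate from adaptive sampling need not be monotone, because one spoiled packet changes which samples are seen later.

### C. Contributions

(1) We show that FP-ETC and upper-confidence schedulers reward sabotage linearly (Proposition 1).

(2) We give a sabotage-proof algorithm whose regret matches the non-strategic rate up to logarithmic factors (Theorem 1). Its cap is a monotone function of *all* potential outcomes, including unobserved ones. The algorithm evaluates this function exactly while making only low-regret transmissions.

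(3) We prove two lower bounds. A sabotage-proof learner with near-optimal worst-case regret loses $\tilde\Omega(\sqrt{KT})$ even on a noiseless channel, where logarithmic loss is otherwise possible (Theorem 2). Confidence $1-\delta$ costs $\Omega(\min\{T,\sqrt{T\log(1/\delta)}\})$ (Theorem 3).

## II. System Model and Problem Formulation

There are $N\ge2$ links and $T\ge 2$ slots. A *concurrent transmission set* (CTS) is a nonempty set $a$ of links, so there are $K=2^N-1$ CTSes. In each slot the scheduler transmits one CTS or idles.

A *table* $\omega$ has an entry $\omega(a,j,l)\in\{0,1\}$ for each CTS $a$, each $j\le T$ and each link $l$. The entry says whether $l$ succeeds in the $j$-th transmission of $a$, and it is 0 if $l\notin a$. In an *instance*, the vectors $\omega(a,j,\cdot)$ are independent and identically distributed in $j$, independent across $a$, and have unknown means $g(a,l)$. Links may be correlated within a slot.

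We require of every instance that silencing a link does not hurt the others:
$$g(a',l)\ge g(a,l)\quad\text{whenever } l\in a'\subseteq a. \tag{1}$$
This holds in the usual SINR models with capture or ideal successive interference cancellation. The *collision channel* is the instance in which solo transmissions always succeed and all others fail.

For a distribution $\mathbf p$ on CTSes, let $h_l(\mathbf p)=\sum_a p_a g(a,l)$. The problem of [1] is
$$\text{Opt-min}:\qquad v=\max_{\mathbf p}\min_l h_l(\mathbf p).$$
Let $\mathcal P$ be the set of distributions supported on at most $N$ CTSes. A basic optimal solution of this linear program gives an optimizer $\mathbf p^*\in\mathcal P$.

Let $X_l(\omega,\sigma)$ be the number of packets that link $l$ delivers when the algorithm runs on $\omega$ with random seed $\sigma$. Define the *shortfall*
$$D_T=Tv-\mathbb E\big[\min_l X_l\big].$$
The regret $R_T$ of [1] replaces $Tv$ by the realized minimum under i.i.d. draws from $\mathbf p^*$. Jensen's inequality and the sub-Gaussian maximal inequality give
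$$D_T-\sqrt{(T/2)\ln N}\le\mathbb E[R_T]\le D_T.$$

Sabotage turns successes into failures. Any sabotage strategy, however adaptive, amounts to running the algorithm on some table $\omega'\le\omega$.

**Definition 1 (Sabotage-proofness).** *A pair $(\omega,\sigma)$ is* exploitable *if $X_l(\omega',\sigma)>X_l(\omega,\sigma)$ for some link $l$ and some $\omega'\le\omega$. An algorithm is $\delta$-sabotage-proof if, on every instance, $(\omega,\sigma)$ is exploitable with probability at most $\delta$.*

*Remark 1:* The table $\omega'$ may depend on all of $\omega$ and $\sigma$. The definition thus covers collusion, foresight and destruction of rivals' packets. It also bounds the expected gain of any such strategy by $\delta T$. Only acknowledged packets count as delivered, and ACKs cannot be forged. We assume that links transmit exactly when scheduled, which is verifiable in the single sensing domain of [1].

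Write $\hat g_j(a,l)$ for the mean of the first $j$ entries, and $n_a$ for the number of transmissions of $a$ so far. An *index rule* tries each CTS once. It then samples, in every slot, from a solution of Opt-min with $g$ replaced by indices in $[\hat g_{n_a},\ \hat g_{n_a}+C\sqrt{\ln T/n_a}]$, for some constant $C$. This is the optimistic approach of [4].

**Proposition 1.** *On the collision channel, fix $N$ and let $T\to\infty$. Under either algorithm below, honest links deliver $T/N+o(T)$ packets each. By spoiling only its own packets, one link can deliver, with probability tending to one:*

*(a) $T-o(T)$ packets under FP-ETC with $m\to\infty$ and $m=o(T)$;*

*(b) at least $T/(1+\sqrt{2N-2})-o(T)$ packets under any index rule, a linear gain for $N\ge4$.*

The proof is in Section VII-A.

## III. Fair Probabilistic Audit-Then-Cap Algorithm

Fix $0<\delta\le1/T$ and let $L=\ln(4NKT/\delta)$. If $T<4KL$, the algorithm always idles, which satisfies Theorem 1 trivially. Otherwise set
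$$m=\lceil\sqrt{TL/K}\rceil,\qquad T'=T-Km,\qquad W=3K\ln T,\qquad B=7\sqrt{NLWT}.$$
Then $m\ge2L$, $T'>0$ and $W\le T$.

We first define the cap as a function of the whole table. For $l\in a$, let
$$U_{a,l}(d)=\min\Big\{1,\ \min_{1\le j\le d}\big(\sqrt{\hat g_j(a,l)}+\sqrt{L/j}\big)^2\Big\},$$
and let $U_{a,l}=0$ for $l\notin a$. For a vector $\mathbf d$ of reading depths, put
$$F_l(\mathbf p,\mathbf d)=\sum_a p_aU_{a,l}(d_a).$$

At resolution $M\ge1$, a mixture is evaluated by reading each CTS in proportion to its weight, namely to depth $d^M_a(\mathbf p)=\max\{1,\lceil Mp_a\rceil\}$. At resolution 0, set $d^0_a(\mathbf p)=m$. Define
$$V_M=\max_{\mathbf p\in\mathcal P}\min_l F_l(\mathbf p,\mathbf d^M(\mathbf p)),\qquad v_M=\big(\sqrt{V_M}-\epsilon_M\big)_+^2,$$
where $\epsilon_0=2\sqrt{L/m}$ and $\epsilon_M=2\sqrt{NL/M}$ for $M\ge1$. The audit budget $H$, the finest resolution $M_0$ and the cap $Q$ are
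$$H=\lfloor(T'v_0-B)_+\rfloor,\qquad M_0=\lfloor H/W\rfloor,\qquad Q=\Big\lfloor\big(T'\max_{0\le M\le M_0}v_M-B\big)_+\Big\rfloor. \tag{2}$$
All three are nondecreasing functions of $\omega$, and $H\le Q$.

In Alg. 1, $\mathbf n=(n_a)$ holds the current counts and $\wedge$ is the coordinatewise minimum.

**Algorithm 1** Fair Probabilistic Audit-Then-Cap (FP-ATC)

1. **Explore.** Transmit each CTS $m$ times. Compute $v_0$, $H$ and $M_0$.
2. **Audit.** For $M=1,\dots,M_0$, repeat the following.
   - Find $\mathbf p\in\mathcal P$ maximizing $\min_lF_l(\mathbf p,\mathbf d^M(\mathbf p)\wedge\mathbf n)$.
   - If $\mathbf d^M(\mathbf p)\le\mathbf n$, record this maximum as $V_M$ and move to the next $M$.
   - Otherwise, if the audit has used $H$ slots in total, abort: set $q=H$ and go to Step 4.
   - Otherwise, transmit a CTS drawn from $\mathbf p$.
3. Set $q=Q$, computed from the recorded values.
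4. **Cap.** In each remaining slot, let $\mathcal A$ be the set of links with fewer than $q$ deliveries since Step 1 ended. If $\mathcal A$ is empty, idle. Otherwise draw a CTS from a distribution $\mathbf p$ on nonempty subsets of $\mathcal A$ that maximizes $\min_{l\in\mathcal A}F_l(\mathbf p,\mathbf n)$.

*Remark 2:* Since $U_{a,l}$ is nonincreasing, each maximum over $\mathcal P$ at resolution $M\ge 1$ is attained. It can be found by enumerating supports and depths $d_a\le M$, and solving a linear program with constraints $p_a\le d_a/M$. This takes time polynomial in $T$ for fixed $N$. We do not claim efficiency for large $N$.

### A. Concentration Bounds

For a slot $t$ after exploration, let $\mathbf p_t$ be the distribution used. Put $w_t=\sum_a p_{t,a}/n_a$, with counts taken before the slot. In idle slots, set $\mathbf p_t=0$.

**Lemma 1.** *On every instance, with probability at least $1-\delta$, the table and the honest run satisfy the following.*

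*(i) For every distribution $\mathbf p$, link $l$ and $\mathbf d\in\{1,\dots,T\}^K$,*
$$\sqrt{h_l(\mathbf p)}\le\sqrt{F_l(\mathbf p,\mathbf d)}\le\sqrt{h_l(\mathbf p)}+2\sqrt{L\textstyle\sum_a p_a/d_a}.$$

*(ii) $\sum_t w_t\le W$.*

*(iii) After exploration, each link $l$ delivers at least $\sum_t h_l(\mathbf p_t)-\sqrt{TL}$ packets.*

The next lemma is deterministic, so it also applies to sabotaged tables.

**Lemma 2 (Exact evaluation).** *On every table, each recorded value equals $V_M$. Every audit slot at resolution $M$ has $w_t>1/M$.*

Both lemmas are proved in Section VII-B.

### B. Sabotage-Proofness and Upper Bound on Regret

**Theorem 1.** *FP-ATC is $\delta$-sabotage-proof. On every instance with honest links,*
$$\mathbb E[R_T]\le D_T=O\Big(\sqrt{NKT\ln T\,\ln(K/\delta)}\Big).$$

Here $N=\log_2(K+1)$ is itself a logarithmic factor.

*Proof outline:* No table lets a link exceed its cap, and sabotage can only lower the cap. It therefore suffices to show that honest links reach the cap exactly. The single sum $\sum_t w_t$ controls both the length of the audit and the throughput lost to learning. Details are in Section VII-C.

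*Remark 3:* Condition (1) cannot simply be dropped. Let two links always succeed alone, and let their joint success probabilities be $(1,1/2)$. Sublinear regret gives link 1 at most $2T/3+o(T)$ packets in expectation. Now let link 1 destroy all of link 2's solo packets. The result violates (1), and a learner with sublinear regret on it must almost always schedule both links. Link 1 then delivers $T-o(T)$ packets.

## IV. Lower Bounds

In this section, consider any $\delta$-sabotage-proof algorithm. Let $R\ge\sqrt T$ be an upper bound on its shortfall over all instances.

**Theorem 2.** *Let $k=\lfloor N/2\rfloor+1$ and suppose $R\le T/(6N^2)$. On the collision channel,*
$$D_T\ \ge\ \binom Nk\frac{T}{6912\,N^2R}-\delta T.$$

Since $\binom Nk=\Theta(K/\sqrt N)$, for $\delta\le1/T$ this gives $R=\Omega(\sqrt{KT}/N^{5/4})$. Moreover, $R=\tilde O(\sqrt{KT})$ forces shortfall $\tilde\Omega(\sqrt{KT})$ on this noiseless channel.

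*Proof outline:* Links in a hard instance can imitate the collision channel, so the learner cannot treat the collision channel better. The hard instance follows Lattimore's regret trade-off argument [14]. See Section VII-D.

*Remark 4:* This loss is caused by incentives. An unconstrained learner can try each non-singleton CTS $\lceil N\ln T\rceil$ times and then rotate through the singletons, switching to [4] at the first outcome inconsistent with the collision channel. On that channel it loses $O(K\ln T)$. Its worst case stays $\tilde O(\sqrt{KT})$. Indeed, if some non-singleton has $g(a,l)>1/N$, the test triggers the switch with probability at least $1-1/T$. Otherwise $v\le1/N$, which a failure-free rotation attains.

**Theorem 3.** *There is an absolute constant $c>0$ such that, for $N=3$,*
$$R\ge c\min\big\{T,\sqrt{T\ln(1/\delta)}\big\}.$$
*In particular, $\delta=0$ forces linear regret.*

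*Proof outline:* We build a table that degrades partway through. The honest run has by then used up good entries in the wrong proportions. Sabotage would have revealed the right mixture from the start. A cyclic construction defeats every order of play, and a change of measure shows that such tables occur with probability $e^{-O(R^2/T)}$ on a stationary instance. See Section VII-E.

## V. Other Applications

The proof of Theorem 1 uses only (1) and the fact that nonempty subsets of allowed sets are allowed. It therefore covers the scheduling of non-contending flows discussed in [1], with fairness measured per flow and $K$ the number of feasible sets. It does not directly cover the energy-harvesting example of [1], where a node cannot be removed from a transmission.

## VI. Conclusions and Future Work

Max-min fair coexistence can be learned at the rate $\tilde O(\sqrt{KT})$ while leaving, with high probability, no gain at all from deliberate failure. This protection has two costs: easy instances lose their logarithmic regret, and the guarantee cannot hold with certainty.

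Our guarantee removes the motive of gaining throughput. It does not protect against a link that is willing to hurt itself in order to hurt others. Open questions include an audit that runs in time polynomial in $K$, and the exact joint dependence on $K$ and $\delta$, which our lower bounds treat separately.

## VII. Appendix

### A. Proof of Proposition 1

(a) With honest links, FP-ETC commits to the uniform mixture of singletons. If link 1 delivers exactly one of its $m$ solo exploration packets, the unique empirical optimum gives $\{1\}$ weight $m/(m+N-1)\to1$. Link 1 then behaves honestly.

(b) Put $\theta=T^{-1/4}$, $\kappa=\sqrt{(N-1)/2}$, $y_0=T/(1+2\kappa)$ and $n_0=\lceil\kappa y_0\rceil$. Link 1 delivers exactly $x(i)=\max\{\lceil\theta i\rceil,\,i-n_0\}$ of its first $i$ solo packets.

Let $\gamma_t\ge\theta$ be its empirical solo rate before slot $t$, and let $\beta_t=C\sum_a p_{t,a}\sqrt{\ln T/n_a}$. Mixing singletons shows that the index program has value at least $\gamma_t/(1+(N-1)\gamma_t)$. Link 1's constraint bounds this value by $p_{t,\{1\}}\gamma_t+\beta_t$. Hence
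$$p_{t,\{1\}}\big(1+(N-1)\gamma_t\big)\ge1-N\beta_t/\theta.$$

We have $\mathbb E\sum_t\beta_t=O(\sqrt{KT\ln T})=o(\theta T)$. Let $n$ be link 1's final number of solo transmissions, and let $y=(n-n_0)_+$. By the Markov and Azuma inequalities, with probability tending to one,
$$T-o(T)\le\sum_{1\le i<n}\Big(1+(N-1)\frac{x(i)}{i}\Big)\le n_0+y+\frac{\kappa^2y^2}{n_0}+o(T).$$
The second step uses $x(i)/i\le\theta+1/i+(i-n_0)_+/n_0$. The right side increases in $y$ with slope at least 1 and equals $T+o(T)$ at $y_0$. Thus $X_1\ge y\ge y_0-o(T)$.

With $\gamma_t=1$, the same argument gives each honest link at least $T/N-o(T)$ packets. Their total is at most $T$. ∎

### B. Proofs of Lemmas 1 and 2

*Lemma 1(i).* Bernoulli divergence satisfies $\mathrm{kl}(x,y)\ge(\sqrt x-\sqrt y)^2$. By the Chernoff bound and a union bound,
$$\big|\sqrt{\hat g_j(a,l)}-\sqrt{g(a,l)}\big|\le\sqrt{L/j}\quad\text{for all }a,l,j,$$
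except with probability $2NKTe^{-L}=\delta/2$. On this event,
$$\sqrt{g(a,l)}\le\sqrt{U_{a,l}(d)}\le\sqrt{g(a,l)}+2\sqrt{L/d}.$$
The triangle inequality in $L^2(\mathbf p)$ gives (i).

*(ii).* Let $Y_t=m/n_{a_t}\in[0,1]$, where $a_t$ is the CTS transmitted, and let $Y_t=0$ in idle slots. Its conditional mean is $mw_t$. Since $e^{-y}\le1-y/2$ on $[0,1]$, the process $\exp\sum_t(mw_t/2-Y_t)$ is a supermartingale. So, except with probability $e^{-L}$,
$$\sum_t w_t\le\frac2m\sum_tY_t+\frac{2L}m\le2K\ln T+1\le W.$$

*(iii).* By the Azuma–Hoeffding inequality, (iii) fails with probability at most $Ne^{-2L}$.

The three failure probabilities sum to at most $\delta$. ∎

*Lemma 2.* Since $U_{a,l}$ is nonincreasing, truncating depths at $\mathbf n$ can only raise the objective. The maximum found in Step 2 is therefore at least $V_M$. If its maximizer has $\mathbf d^M(\mathbf p)\le\mathbf n$, nothing is truncated at that point, so the maximum is also at most $V_M$.

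If a transmission occurs, some $a$ has $\lceil Mp_a\rceil>n_a$. As $n_a$ is an integer, $Mp_a>n_a$. Thus $w_t\ge p_a/n_a>1/M$. ∎

### C. Proof of Theorem 1

**Step 1: a monotone ceiling.** Define
$$\Gamma_l(\omega)=\sum_a\sum_{j\le m}\omega(a,j,l)+Q(\omega).$$
This is nondecreasing in $\omega$. On any table, the audit lasts at most $H$ slots, and Lemma 2 gives $H\le q\le Q$. No link therefore exceeds $q$ deliveries during the audit, and Step 4 stops each link at $q$. Consequently,
$$X_l(\omega',\sigma)\le\Gamma_l(\omega')\le\Gamma_l(\omega)\quad\text{for all }\omega'\le\omega. \tag{3}$$

From now on, consider the honest run on the event of Lemma 1.

**Step 2: the audit finishes.** An abort requires $M_0\ge1$ and $H$ audit slots, each with $w_t>1/M_0$. Then $\sum_tw_t>H/M_0\ge W$, contradicting (ii). Hence $q=Q$.

**Step 3: every link reaches the cap.** For $\mathbf p\in\mathcal P$, the sum $\sum_ap_a/d_a^M(\mathbf p)$ equals $1/m$ if $M=0$ and is at most $N/M$ otherwise. Since $\mathbf p^*\in\mathcal P$, part (i) gives $\sqrt v\le\sqrt{V_M}\le\sqrt v+\epsilon_M$. Therefore
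$$(\sqrt v-\epsilon_M)_+^2\le v_M\le v,\qquad Q\le(T'v-B)_+. \tag{4}$$

Suppose link $l$ ends with fewer than $Q$ deliveries after exploration. Then $Q>0$, link $l$ stays in $\mathcal A$, and no slot is idle.

In every slot after exploration, the maximized objective is at least $v$. In the audit, $\mathbf p^*$ shows this. In Step 4, draw $a\sim\mathbf p^*$ and replace it by $a\cap\mathcal A$, or by $\mathcal A$ if the intersection is empty. By (1), this mixture gives every link in $\mathcal A$ mean throughput at least $v$.

By Lemma 2, the depths used in an audit slot satisfy
$$\sum_a\frac{p_{t,a}}{d^M_a(\mathbf p_t)\wedge n_a}\le\frac NM+w_t\le(N+1)w_t.$$
In Step 4 the corresponding sum is $w_t$. Part (i) and the inequality $(\sqrt v-y)_+^2\ge v-2y\sqrt v$, with $v\le 1$, now give
$$h_l(\mathbf p_t)\ge v-4\sqrt{(N+1)Lw_t}.$$
By (ii), (iii) and Cauchy–Schwarz, link $l$ delivers at least
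$$T'v-4\sqrt{(N+1)LWT}-\sqrt{TL}\ \ge\ T'v-B\ \ge\ Q$$
packets after exploration, a contradiction.

Thus $X_l(\omega,\sigma)=\Gamma_l(\omega)$ for every $l$. By (3), $(\omega,\sigma)$ is not exploitable.

**Step 4: the cap is nearly optimal.** We claim that $Q\ge T'v-12B$. We may assume $T'v\ge12B$.

By (4), $v_0\ge v/2-\epsilon_0^2$. Also $T'\epsilon_0^2\le4\sqrt{KLT}\le B$ and $W+1\le B$. Then (2) gives
$$M_0W\ge T'v_0-B-1-W\ge T'v/2-3B\ge T'v/4.$$
In particular $M_0\ge1$, and (4) yields
$$v_{M_0}\ge v-4\sqrt{NLv/M_0}\ge v-8\sqrt{NLW/T'}.$$
Hence $Q\ge T'v-8B/7-B-1$, which proves the claim.

Finally, $Km\le B$, so $\min_lX_l\ge Tv-13B$ on the event of Lemma 1. Therefore $D_T\le13B+\delta T\le13B+1$. ∎

### D. Proof of Theorem 2

Put $\epsilon=6NR/T\le1/N$. Define an instance $g^0$ with independent links by setting, for $l\in a$,
$$g^0(a,l)=\begin{cases}1/|a|,&|a|<k,\\(1-\epsilon)/k,&|a|=k,\\0,&|a|>k.\end{cases}$$
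For each $k$-set $S$, let $g^S$ be obtained by raising the means of CTS $S$ to $(1+\epsilon)/k$. All these instances satisfy (1). Below, $n_S$ is the final count of $S$.

Under $g^S$, mixing $S$ with the singletons outside it shows that
$$Nv\ge\frac{N}{N-k\epsilon/(1+\epsilon)}\ge1+\frac\epsilon3.$$
Every other CTS has total mean at most 1. Hence
$$T+\epsilon\,\mathbb E_S[n_S]\ge\mathbb E_S\sum_lX_l\ge T+\frac{\epsilon T}3-NR,$$
which gives $\mathbb E_S[n_S]\ge T/6$.

One transmission of $S$ contributes divergence $k\,\mathrm{kl}\big(\frac{1-\epsilon}k,\frac{1+\epsilon}k\big)\le16\epsilon^2$. Here we used $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$. The chain rule and Pinsker's inequality give
$$T/6\le\mathbb E_0[n_S]+T\sqrt{8\epsilon^2\,\mathbb E_0[n_S]}.$$
If $\mathbb E_0[n_S]<1/(1152\epsilon^2)$, both terms on the right are below $T/12$, the first because $R\ge\sqrt T$. So $\mathbb E_0[n_S]\ge1/(1152\epsilon^2)$ for every $S$, and
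$$\mathbb E_0\sum_lX_l\le T-\epsilon\sum_S\mathbb E_0[n_S]\le T-\binom Nk\frac1{1152\,\epsilon}. \tag{5}$$

Spoiling all non-solo packets turns a table of $g^0$ into the table of the collision channel. On that channel the total number of deliveries is at most $T$. By Definition 1, its expectation exceeds the right side of (5) by at most $\delta T$. Since $v=1/N$ there and $\min_lX_l\le\frac1N\sum_lX_l$, the theorem follows. ∎

### E. Proof of Theorem 3

Let $\Lambda$ be a large absolute constant. Constants in $O(\cdot)$ below do not depend on it. Put $\epsilon=\Lambda R/T$ and $\eta=\Lambda^2R/T$. If $\eta>1/3$, then $R>T/(3\Lambda^2)$ and we are done. So assume $\eta\le1/3$, which implies $1\le\Lambda R\le T/\Lambda$.

**Construction.** Index links modulo 3, and define nominal means as follows.

- The singleton $e_i=\{i\}$ has mean $1/2$.
- The pair $b_i=\{i-1,i\}$ has mean $1/6$ for link $i-1$ and $1/3$ for link $i$.
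- The triple always fails.

The actual means in the $j$-th transmission of $a$ are the nominal ones multiplied by an efficiency $\rho(a,j)$. With $s=\lceil T/4\rceil$, define seven random tables.

- $G$ has efficiency 1 on singletons and $1-\epsilon$ on pairs.
- $G_i$ is as $G$, but with efficiency $1-\eta$ on $e_i$, $b_{i-1}$ and $b_{i+1}$.
- $J_i$ is as $G$, but with efficiency $1-\eta$ on entries $j>s$ of $e_i$ and $e_{i-1}$, and on entries $j>T/32$ of $b_{i-1}$ and $b_{i+1}$.

Generate all seven by thresholding the same independent uniform variables, and use the same seed in all runs. The laws of $G$ and $G_i$ are instances satisfying (1). The value of $G$ is $1/6$. The value of $G_i$ is at least $(1-\epsilon)/6$, as shown by weights $(\frac12,\frac16,\frac13)$ on $(b_i,e_{i-1},e_{i+1})$.

In any run, let $\bar X_l$ be the sum of the means of the entries read for link $l$, and let $n(a)$ be the final count of $a$. Put
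$$\Delta=T/6-\min_l\bar X_l,\qquad Z=\sum_l|X_l-\bar X_l|.$$
Let $\rho_t$ be the efficiency in slot $t$, taken to be 0 for the triple and for idling. Then
$$0\le\sum_t(1-\rho_t)=T-2\sum_l\bar X_l\le6\Delta. \tag{6}$$

The martingale variance bound gives $\mathbb EZ\le\frac32\sqrt T\le\frac32R$ in every run. The shortfall bound then gives $\mathbb E\Delta=O(R)$ on $G$ and $\mathbb E\Delta=O(\Lambda R)$ on each $G_i$. By Markov's inequality, there is an event of probability at least $1/2$ on which

- $Z=O(R)$ in all seven runs,
- $\Delta=O(R)$ on $G$, and
- $\Delta=O(\Lambda R)$ on each $G_i$.

We show that on this event some $J_i$ is exploitable.

**Step 1: the run on $G$.** By (6), pairs are used $O(T/\Lambda)\le T/32$ times. Each singleton is therefore used at least $T/3-O(T/\Lambda)\ge s$ times. Let $e_i$ be the first singleton to be used $s$ times. Up to and including that slot, the run on $J_i$ is identical. So the run on $J_i$ has $n(e_i)\ge s$.

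**Step 2: the run on $G_i$.** By (6), the sets $e_i$ and $b_{i\pm1}$ are used $O(T/\Lambda)$ times. A use of $b_i$ or $e_{i+1}$ adds at most 1 to $3\bar X_i+2\bar X_{i+1}$, and a use of $e_{i-1}$ adds nothing. Hence
$$5T/6-5\Delta\le3\bar X_i+2\bar X_{i+1}\le T-n(e_{i-1})+O(T/\Lambda).$$
This gives $n(e_{i-1})\le T/6+O(T/\Lambda)\le s$.

The table $J_i\wedge G_i$ differs from $G_i$ only on entries $j>s$ of $e_{i-1}$, which this run never reads. Sabotaging $J_i$ down to $J_i\wedge G_i$ therefore reproduces the run on $G_i$.

**Step 3: the run on $J_i$.** Suppose $J_i$ is not exploitable. By Step 2, each link delivers at least as much on $J_i$ as on $G_i$. So $\Delta=O(\Lambda R)$ on $J_i$ as well, and (6) gives
$$n(e_{i-1})\le s+O(T/\Lambda),\qquad n(b_{i-1})\le T/32+O(T/\Lambda).$$
One use of $e_{i-1},e_i,e_{i+1},b_{i-1},b_i,b_{i+1}$ adds at most $3,0,1,\frac73,1,\frac23$, respectively, to $6\bar X_{i-1}+2\bar X_{i+1}$. Together with $n(e_i)\ge s$, this yields
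$$\frac{4T}3-8\Delta\le T+2n(e_{i-1})-n(e_i)+\frac43n(b_{i-1})\le\frac{31T}{24}+O(T/\Lambda).$$
Since $\Delta=O(T/\Lambda)$, this is false for large $\Lambda$. Hence $J_i$ is exploitable.

**Step 4: change of measure.** For some fixed $i$, the pair $(J_i,\sigma)$ is exploitable with probability at least $1/6$. The pair $(G,\sigma)$ is exploitable with probability at most $\delta$.

The two tables have different means in at most $6T$ entries. Each difference is at most $\eta/2$, and the corresponding mean under $G$ lies in $[1/9,1/2]$. The divergence of the law of $J_i$ from that of $G$ is thus at most $18\eta^2T$. Data processing and the bound $\mathrm{kl}(x,y)\ge x\ln(1/y)-\ln2$ give
$$\tfrac16\ln(1/\delta)\le18\Lambda^4R^2/T+\ln2\le19\Lambda^4R^2/T.$$
For $\delta>0$, this is the claimed bound. For $\delta=0$ it is impossible, so $\eta>1/3$ and $R=\Omega(T)$. ∎
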